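# Near-Minimax Algorithm for Contextual Auctions with One-Sided Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online contextual learning with semi-Lipschitz losses and one-sided feedback, which models second-price and first-price auctions with censored bids. Against Lipschitz policies on $d$-dimensional contexts, the best known regret is $\tilde O(T^{(d+1)/(d+2)})$, and its optimality has been open since 2017. Chaining gives faster rates in related problems, but the existing chaining algorithms need Lipschitz losses or full feedback. To remove both requirements, we propose *Threshold-Weighted Chaining (TWC)*. We show that the minimax regret is $T^{d/(d+1)}$ up to logarithmic factors and that TWC attains it in polynomial time. More generally, we determine the minimax regret of every policy class, within a factor of order $\log^2T$, from its sequential fat-shattering dimension. Within this factor, one-sided feedback is as good as full feedback.

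## 1. Introduction

Sellers and bidders in advertising exchanges choose reserve prices and bids from the features of each impression. Two properties make such policies hard to learn. The payoff is discontinuous, because a slightly higher reserve can cancel a sale. The feedback is also censored, because the seller does not see bids below the reserve (Cesa-Bianchi et al., 2015). Cesa-Bianchi et al. (2017) formulated these properties as *semi-Lipschitz losses* and *one-sided feedback*. They proved regret $\tilde O(T^{(d+1)/(d+2)})$ against Lipschitz policies and left it without a matching lower bound. They obtained faster rates by chaining, but only for Lipschitz losses, which exclude auctions.

To close this gap, we develop an algorithm called TWC. It lowers the exponent to $d/(d+1)$, and we prove that no smaller exponent is possible. For a scalar context, the regret falls from $T^{2/3}$ to $\sqrt T$ up to logarithms. The same analysis shows that the minimax regret of an arbitrary policy class $\mathcal F$ is, up to logarithms,
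$$
\Phi_T(\mathcal F):=\sup_{0<\delta\le1}\min\Big\{\delta T,\ \sqrt{\delta T\,\mathrm{fat}_\delta(\mathcal F)}\Big\},
$$
where $\mathrm{fat}_\delta$ is the sequential fat-shattering dimension.

## 2. Background

Let $\mathcal X$ be a context space and $\mathcal F$ a nonempty class of policies $f:\mathcal X\to[0,1]$. The horizon $T\ge2$ is known, and we write $\lambda:=\lceil\log_2T\rceil$. As in Cesa-Bianchi et al. (2017), an adversary fixes contexts $x_t$ and losses $\ell_t:[0,1]\to[0,1]$ before the interaction. In round $t$, the learner sees $x_t$, chooses $a_t\in[0,1]$, and pays $\ell_t(a_t)$.

**Assumption 2.1 (Semi-Lipschitz Losses).** For all $t$ and $a\le a'$, we have $\ell_t(a)\le\ell_t(a')+(a'-a)$.

Thus, lowering an action slightly costs little, while raising it may cause a jump. The learner observes $\ell_t$ on $[a_t,1]$ under *upper feedback*, on $[0,a_t]$ under *lower feedback*, and on $[0,1]$ under *full feedback*. Its regret is
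$$
\mathrm{Reg}_T:=\mathbb E\sum_{t=1}^T\ell_t(a_t)-\inf_{f\in\mathcal F}\sum_{t=1}^T\ell_t(f(x_t)).
$$
We denote the three minimax regrets under Assumption 2.1 by $R_T^{\rm up}(\mathcal F)$, $R_T^{\rm low}(\mathcal F)$, and $R_T^{\rm full}(\mathcal F)$. In the following examples, the loss is one minus the payoff.

* **Second-price auctions.** With top bids $b\ge b'$, the reserve $a$ earns $\max\{a,b'\}\,\mathbb I\{a\le b\}$. Seeing the bids that reach the reserve gives upper feedback. So does seeing the revenue and the highest bid.
* **First-price auctions.** A bidder knows its value $v$ and faces a highest competing bid $m$. Let action $a$ mean bidding $\min\{1-a,v\}$. The payoff is $(v-1+a)_+\,\mathbb I\{a\le1-m\}$, which is at least the payoff of bidding $1-a$. Seeing the winning bid gives lower feedback.

Following Rakhlin et al. (2015), $\mathrm{fat}_\delta(\mathcal F)$ is the supremum of the integers $n$ with the following property. There are contexts $\mathbf x_i(\sigma_{<i})$ and numbers $\mathbf s_i(\sigma_{<i})$ such that every $\sigma\in\{\pm1\}^n$ has a policy $f_\sigma\in\mathcal F$ with
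$$
\sigma_i\big(f_\sigma(\mathbf x_i(\sigma_{<i}))-\mathbf s_i(\sigma_{<i})\big)\ge\delta/2\qquad\text{for all }i\le n.
$$

## 3. Existing Algorithms

Three approaches are closest to our problem. Each treats the class of 1-Lipschitz policies under the following condition.

**Assumption 3.1 (Context Dimension).** $\mathcal X$ is a metric space that can be covered by $C_{\mathcal X}\delta^{-d}$ balls of radius $\delta$ for every $\delta\in(0,1]$, where $d\ge1$.

### 3.1. Flat Covering

ContextualRTB (Cesa-Bianchi et al., 2017) runs an independent learner in each ball of radius $\delta$. Under upper feedback, its regret is $\tilde O(\delta T+\sqrt{T\delta^{-d}})$, which becomes $\tilde O(T^{(d+1)/(d+2)})$ after tuning. To our knowledge, this is the best previous bound for our problem. Its drawback is that neighboring balls share no information.

### 3.2. Chaining with Lipschitz Losses

Chaining organizes policies in a tree and exploits the similarity of siblings (Gaillard and Gerchinovitz, 2015). For Lipschitz losses, upper feedback, and $d\ge2$, Cesa-Bianchi et al. (2017) obtain $\tilde O(T^{d/(d+1)})$, and $\tilde O(T^{(d-1/3)/(d+2/3)})$ on $[0,1]^d$. Their analysis needs nearby actions to have nearby losses in every round, so it does not apply to auctions. Eldowa and Gaillard (2026) study nonparametric policy classes under the different model of two-point feedback.

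### 3.3. Chaining with Full Feedback

Han et al. (2020a) showed that chaining can tolerate the jumps of an auction by including conservative bids among the experts. They obtain $\tilde O(\sqrt T)$ in adversarial first-price auctions against Lipschitz functions of the bidder's value. Their learner always observes the competing bid. The result of Han et al. (2020b) allows censoring but assumes i.i.d. competing bids. For pricing without contexts, Dai et al. (2026) also use the small second moment of the payoff difference between nearby prices.

## 4. Proposed Algorithm

We now construct a chaining algorithm that allows both jumps and censoring.

### 4.1. Threshold-Weighted Chaining

Fix a depth $h\ge1$ and put $K:=2^{h+1}$. We play on the grid $\{0,1/K,\dots,1\}$ and call its points other than $1$ *thresholds*. TWC takes the following description of the policy class as input.

**Assumption 4.1 (Interval Tree).** We have a rooted tree whose leaves have depth $h$ and whose nodes of depth $j-1$ have at most $N_j$ children. In round $t$, each node $v$ of depth $j$ has a closed interval $I_t(v)\subseteq[0,1]$ of length $2^{-j}$ with grid endpoints. This interval depends only on $x_1,\dots,x_t$ and lies inside the parent's interval. For every context sequence and every $f\in\mathcal F$, some leaf $v$ satisfies $f(x_t)\in I_t(v)$ for all $t$.

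Appendices D and E construct such trees. A leaf $v$ recommends the action $A_t(v):=\min I_t(v)$.

**Potential.** Fix learning rates $\eta_1,\dots,\eta_h>0$. For a vector $L$ indexed by leaves, set $V_v(L):=L(v)$ at a leaf. At a node of depth $j-1$ with children $\mathrm{ch}(v)$, set
$$
V_v(L):=-\frac1{\eta_j}\ln\Big(\frac1{|\mathrm{ch}(v)|}\sum_{u\in\mathrm{ch}(v)}e^{-\eta_jV_u(L)}\Big).
$$
Write $V$ for the value at the root. This is the potential of nested exponential weights (Martin et al., 2022). Each $V_v$ is smooth, concave, and nondecreasing, and it commutes with adding a constant. Moreover,
$$
V(0)=0,\qquad V(L)\le L(v)+\sum_{j=1}^h\frac{\ln N_j}{\eta_j}\quad\text{for every leaf }v.\tag{1}
$$
The gradient $\nabla V(L)$ is a distribution on leaves. It is the law of a walk from the root that moves to a child $u$ of depth $j$ with probability proportional to $e^{-\eta_jV_u(L)}$.

**Estimator.** For a threshold $z$, define
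$$
\mu_t(z):=\tfrac12\big(\ell_t(z+1/K)-\ell_t(z)+1/K\big).
$$
These numbers are nonnegative by Assumption 2.1, and their sum is at most one. For every grid action $a$,
$$
\ell_t(a)=\ell_t(0)+2c_t(a),\qquad c_t(a):=-\frac a2+\sum_z\mu_t(z)\,\mathbb I\{a>z\}.\tag{2}
$$
Upper feedback reveals $\mu_t(z)$ when $a_t\le z$, and lower feedback reveals it when $a_t>z$. Let $S_t(z)$ be the probability of $a_t>z$ given the past. The marginal probability of revealing $z$ is then $o_t(z)=1-S_t(z)$ under upper feedback and $o_t(z)=S_t(z)$ under lower feedback.

After playing, we draw at most one threshold $z_t$, giving probability $\mu_t(z)$ to each revealed $z$. We then form
$$
\hat c_t(a):=-\frac a2+\frac{\mathbb I\{a>z_t\}}{o_t(z_t)},\tag{3}
$$
where the second term is omitted if nothing is drawn. Weighting by the probability of observation is standard for feedback graphs (Alon et al., 2017). A known term plus a weighted residual is the doubly robust form of Dudík et al. (2014), which Shimizu and Forastiere (2023) use with marginal weights.

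**Action distribution.** In the manner of Vovk's (1990) aggregating algorithm, we choose the action so that the increase of the potential pays for the loss. We impose this condition separately at every threshold. Starting from $L_0=0$, **T**hreshold-**W**eighted **C**haining performs the following steps in round $t$.

1. Put $L_t':=L_{t-1}-A_t/2$ and, for $w\ge0$,
$$
\Psi_t(z,w):=V\big(L'_t+w\,\mathbb I\{A_t>z\}\big)-V(L_t').
$$
2. For each threshold $z$, let $S_t(z)$ be the largest $s$ satisfying
$$
\begin{aligned}
&0\le s\le1-\tfrac1T\ \text{ and }\ s\le(1-s)\,\Psi_t\big(z,\tfrac1{1-s}\big)&&\text{(upper feedback)},\\
&s=0,\ \text{ or }\ 0<s\le1\text{ and }\Psi_t\big(z,\tfrac1s\big)\ge1&&\text{(lower feedback)}.
\end{aligned}\tag{4}
$$
3. Play a grid action $a_t$ with $\Pr(a_t>z)=S_t(z)$ for every threshold $z$.
4. Form (3) and set $L_t(v):=L_{t-1}(v)+\hat c_t(A_t(v))$.

The feasible sets in (4) are compact and contain zero. They shrink as $z$ increases, because $V$ is nondecreasing. Hence $S_t$ is nonincreasing, and Step 3 defines a distribution.

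Intuitively, TWC offsets the instability of its potential by playing below the recommended action. A threshold revealed with probability $q$ has the large weight $1/q$, which calls for a shift proportional to $1/q$. However, only a probability mass of order $q$ needs that shift. Every dyadic range of $q$ therefore has the same small cost.

### 4.2. Theoretical Analysis

Define the average shift and the weighted sum of learning rates by
$$
\Gamma_t:=\mathbb E_{v\sim\nabla V(L_t')}[A_t(v)]-\mathbb E_t[a_t],\qquad \Lambda:=\sum_{j=1}^h2^{1-j}\eta_j,
$$
where $\mathbb E_t$ conditions on the rounds before $t$.

**Proposition 4.2 (Shift of TWC).** *Under either upper or lower feedback, $\Gamma_t\le8\lambda\Lambda+1/T$ in every round.* The proof is in Appendix A.

No inverse observation probability appears in this bound. Censoring contributes only the factor $\lambda$, and we obtain a bound of entropy-integral type.

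**Proposition 4.3 (Regret of TWC).** *Suppose that Assumptions 2.1 and 4.1 hold. Take $\eta_j=\sqrt{2^j\ln N_j/(8\lambda T)}$ if $N_j\ge2$, and $\eta_j=1/(16\lambda T)$ otherwise. Under either upper or lower feedback,*
$$
\mathrm{Reg}_T\le2+2^{-h}T+12\sum_{j=1}^h\sqrt{\lambda T\,2^{-j}\ln N_j}.
$$
The proof is in Appendix B.

A scale $\delta$ enters through $\sqrt\delta$, whereas it enters through $\delta$ in chaining for Lipschitz losses. The next result shows that the square root is necessary, even in auctions without censoring.

**Proposition 4.4 (Lower Bound).** *Suppose that all policies in $\mathcal F$ take values in $[1/2,1]$. For payoffs of the form $a\,\mathbb I\{a\le b_t\}$, every learner has worst-case regret at least $\Phi_T(\mathcal F)/64$, even if it observes $b_t$ after each round.* The proof is in Appendix C.

These payoffs occur in second-price auctions with $b'=0$ and in first-price auctions with $v=1$. Combining the bounds gives our main result.

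**Theorem 4.5 (Minimax Regret of Every Policy Class).** *There is a universal constant $C$ such that, for every $\mathcal F$, every $T\ge2$, and $\star\in\{\mathrm{up},\mathrm{low}\}$,*
$$
\frac{\Phi_T(\mathcal F)}{128}\le R_T^{\rm full}(\mathcal F)\le R_T^\star(\mathcal F)\le C\big(1+\Phi_T(\mathcal F)\big)\log^2T .
$$
The proof is in Appendix D.

## 5. Application to Auctions

### 5.1. Lipschitz Policies

For Lipschitz policies, a direct choice of tree gives a smaller logarithmic factor and an efficient implementation.

**Theorem 5.1 (Minimax Rate for Lipschitz Policies).** *Let $\mathcal F$ be the class of 1-Lipschitz policies. Under Assumptions 2.1 and 3.1, with either upper or lower feedback, TWC achieves*
$$
\mathrm{Reg}_T=
\begin{cases}
O\big(\sqrt T\,(\log T)^{3/2}\big),&d=1,\\
O\big(T^{d/(d+1)}(\log T)^{1/(d+1)}\big),&d>1,
\end{cases}
$$
*with constants depending only on $d$ and $C_{\mathcal X}$. After locating $x_t$ in a fixed partition, it uses $O(T^{1/(d+1)}\log^2T)$ arithmetic operations per round. For $\mathcal X=[0,1]^d$, every learner has worst-case regret $\Omega(T^{d/(d+1)})$ in each of the two auction formats.* The proof is in Appendix E.

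### 5.2. Other Policy Classes

If $\mathrm{fat}_\delta(\mathcal F)\asymp\delta^{-p}$ as $\delta\to0$, then $\Phi_T(\mathcal F)\asymp T^{\max\{1/2,\,p/(p+1)\}}$. Standard values of $p$ (Kolmogorov and Tikhomirov, 1959; Rakhlin et al., 2015) give the following rates in Theorem 4.5.

| Policy class | $p$ | Minimax regret up to logarithms |
|---|---|---|
| $\beta$-Hölder on $[0,1]^d$, $\beta<d$ | $d/\beta$ | $T^{d/(d+\beta)}$ |
| $\beta$-Hölder on $[0,1]^d$, $\beta\ge d$ | $d/\beta$ | $\sqrt T$ |
| $x\mapsto(3+\langle\theta,x\rangle)/4$, with $\theta,x$ in the unit ball of $\ell_2$ | $2$ | $T^{2/3}$ |

## 6. Conclusion and Future Work

We determined, up to logarithmic factors, the minimax regret of contextual learning with semi-Lipschitz losses and one-sided feedback for every policy class. For the second-price problem of Cesa-Bianchi et al. (2017), the optimal exponent is $d/(d+1)$, and TWC attains it efficiently.

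Some questions remain. We do not know whether the logarithmic factors in Theorem 5.1 are necessary. Our guarantees hold in expectation against an oblivious adversary, and the tree used for a general class is not computationally efficient. Our lower bound also uses discontinuous losses, so it does not determine the smaller regret that is possible when all losses are Lipschitz.

## Appendix A. Proof of the shift bound of TWC

Fix a round and drop its index. Let $v_0,\dots,v_h$ be the walk defining $\nabla V(L')$, and write $A$ for the action of its leaf. All probabilities in this appendix refer to this walk.

Define $\Psi(y,w)$ and $S(y)$ for every real $y\in[0,1)$ by the formulas of Section 4.1. They are constant on each $[z,z+1/K)$. Put
$$
G(y):=\Pr(A>y),\qquad\chi_j(y):=\mathbb I\{y\in I(v_{j-1})\},\qquad\kappa(y):=\sum_{j=1}^h\eta_j\chi_j(y).
$$
Then
$$
\Gamma=\int_0^1\big(G(y)-S(y)\big)\,dy,\qquad\int_0^1\kappa(y)\,dy=\Lambda\ \text{ on every path}.\tag{5}
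$$
Concavity of $V$ gives $\Psi(y,w)\le wG(y)$. Hence (4) implies $S\le G$ under both kinds of feedback.

**Step 1: Two bounds on the potential.** We show that, for all $w>0$,
$$
\frac{\Psi(y,w)}w\ge G(y)-\frac w2\,\mathbb E\big[\mathbb I\{A>y\}\,\kappa(y)\big],\tag{6}
$$
$$
1-\frac{\Psi(y,w)}w\le\mathbb E\big[\mathbb I\{A\le y+w\Lambda\}\,(1+2w\kappa(y))\big].\tag{7}
$$
Add $w$ to $L'$ at every leaf whose action exceeds $y$, and let $wU_v$ be the resulting increase of $V_v$. Put $D_v:=1-U_v$. Both numbers lie in $[0,1]$, and $U_{v_0}=\Psi(y,w)/w$.

If $y\notin I(v)$, all leaves below $v$ lie on the same side of $y$, so $U$ is constant on that subtree. For any node $v$ of depth $j-1$, put $\theta:=\eta_jw$ and let $u$ be the next node of the walk. We have
$$
\begin{aligned}
U_v&=-\theta^{-1}\ln\mathbb E[e^{-\theta U_u}\mid v]&&\because\text{definition of }V_v\\
&\ge\theta^{-1}\mathbb E[1-e^{-\theta U_u}\mid v]&&\because-\ln x\ge1-x\\
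&\ge(1-\theta/2)\,\mathbb E[U_u\mid v]&&\because1-e^{-x}\ge x-x^2/2\text{ and }U_u^2\le U_u.
\end{aligned}
$$
Since $U_v\ge0$, we may replace the factor by its positive part. Iterating along the walk gives
$$
U_{v_0}\ge\mathbb E\Big[\mathbb I\{A>y\}\prod_{j=1}^h\big(1-w\eta_j\chi_j(y)/2\big)_+\Big].
$$
The product is at least $1-w\kappa(y)/2$, which proves (6). In the same way,
$$
\begin{aligned}
D_v&=\theta^{-1}\ln\mathbb E[e^{\theta D_u}\mid v]\\
&\le\theta^{-1}(e^\theta-1)\,\mathbb E[D_u\mid v]&&\because e^{\theta x}\le1+(e^\theta-1)x\text{ on }[0,1]\\
&\le e^\theta\,\mathbb E[D_u\mid v].
\end{aligned}
$$
Let $i\in\{0,\dots,h\}$ be the largest index with $w\sum_{j\le i}\eta_j\le1$. Iterating only to depth $i$ gives
$$
\begin{aligned}
D_{v_0}&\le\mathbb E\Big[D_{v_i}\exp\Big(w\sum_{j\le i}\eta_j\chi_j(y)\Big)\Big]\\
&\le\mathbb E\big[D_{v_i}(1+2w\kappa(y))\big]&&\because e^x\le1+2x\text{ on }[0,1].
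\end{aligned}
$$
If $i=h$, then $D_{v_i}=\mathbb I\{A\le y\}$. If $i<h$, then $D_{v_i}$ vanishes unless some leaf below $v_i$ has action at most $y$. In that case $A\le y+2^{-i}$, and maximality of $i$ gives
$$
2^{-i}<2^{-i}w\sum_{j\le i+1}\eta_j\le w\Lambda .
$$
Thus $D_{v_i}\le\mathbb I\{A\le y+w\Lambda\}$ in both cases, which proves (7).

In the next two steps, $b$ ranges over the $\lambda$ values $1,1/2,\dots,2^{1-\lambda}$.

**Step 2: Upper feedback.** Put $q:=1-S$. This function is nondecreasing, and
$$
\Pr(A\le y)\le q(y),\qquad G(y)-S(y)=q(y)-\Pr(A\le y).
$$
The points with $q(y)=1/T$ contribute at most $1/T$ to $\Gamma$. The other points are covered by the intervals
$$
Y_b:=\{y:\max\{b/2,1/T\}<q(y)\le b\}.
$$
Fix $b$ and put $r:=2\Lambda/b$. The points $y\in Y_b$ with $y+r\notin Y_b$ have total length at most $r$, so they contribute at most $br=2\Lambda$.

Let $E_b$ be the event that $A\le y'$ for some $y'\in Y_b$. It is a union of nested events of probability at most $b$, so $\Pr(E_b)\le b$. Consider $y$ such that both $y$ and $y+r$ lie in $Y_b$. Since $S(y)<1-1/T$, continuity forces equality in the second condition of (4). With $w:=1/q(y)\le2/b$, this says $q(y)=1-\Psi(y,w)/w$. Therefore, (7) gives
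$$
G(y)-S(y)\le\mathbb E\Big[\mathbb I\{E_b\}\Big(\mathbb I\{y<A\le y+r\}+\frac4b\,\kappa(y)\Big)\Big].
$$
By (5), the integral over these points is at most $b\,(r+4\Lambda/b)=6\Lambda$. Each $Y_b$ thus contributes at most $8\Lambda$, and $\Gamma\le8\lambda\Lambda+1/T$.

**Step 3: Lower feedback.** Fix $y$ with $S(y)<G(y)$, and put $s_0:=\max\{S(y),G(y)/2\}\in(0,1)$. Every $s\in(s_0,1]$ violates (4). Hence (6) gives
$$
s>s\,\Psi(y,1/s)\ge G(y)-\frac1{2s}\,\mathbb E[\mathbb I\{A>y\}\,\kappa(y)].
$$
Letting $s$ decrease to $s_0$, we obtain
$$
G(y)-S(y)\le2\big(G(y)-s_0\big)\le\frac2{G(y)}\,\mathbb E[\mathbb I\{A>y\}\,\kappa(y)].
$$
Now let $Y_b:=\{y:b/2<G(y)\le b\}$. The event that $A>y$ for some $y\in Y_b$ has probability at most $b$. By (5), $Y_b$ contributes at most $(4/b)\,b\Lambda=4\Lambda$. The remaining points have $G(y)\le1/T$. Thus $\Gamma\le4\lambda\Lambda+1/T$. ∎

## Appendix B. Proof of the regret bound of TWC

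Given the past, the threshold $z$ is drawn with probability $\mu_t(z)o_t(z)$. Therefore, $\mathbb E_t\hat c_t(a)\le c_t(a)$ for every fixed grid action $a$. Note also that $o_t(z)=0$ occurs only under lower feedback, and then $S_t(z)=0$. We have
$$
\begin{aligned}
\mathbb E_t[V(L_t)]-V(L_t')&=\sum_{z:\,o_t(z)>0}\mu_t(z)\,o_t(z)\,\Psi_t\big(z,1/o_t(z)\big)\\
&\ge\sum_z\mu_t(z)S_t(z)&&\because\text{(4)},\\
V(L_t')-V(L_{t-1})&\ge\langle\nabla V(L_t'),L_t'-L_{t-1}\rangle&&\because\text{concavity}\\
&=-\tfrac12\big(\mathbb E_t[a_t]+\Gamma_t\big)&&\because\text{definition of }\Gamma_t.
\end{aligned}
$$
Adding the two inequalities yields
$$
\mathbb E_t[c_t(a_t)]\le\mathbb E_t[V(L_t)]-V(L_{t-1})+\Gamma_t/2.\tag{8}
$$
Fix $f\in\mathcal F$, and let $v$ be its leaf from Assumption 4.1. This leaf is not random, since the contexts are fixed in advance. Thus
$$
\begin{aligned}
\mathbb E\sum_t\big(\ell_t(a_t)-\ell_t(A_t(v))\big)
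&\le2\,\mathbb E\big[V(L_T)-L_T(v)\big]+\sum_t\mathbb E\,\Gamma_t&&\because\text{(2), (8), }\mathbb E_t\hat c_t\le c_t\\
&\le\sum_{j=1}^h\Big(\frac{2\ln N_j}{\eta_j}+16\lambda T\,2^{-j}\eta_j\Big)+1&&\because\text{(1), Proposition 4.2}.
\end{aligned}
$$
If $N_j\ge2$, the $j$-th summand equals $8\sqrt{2\lambda T\,2^{-j}\ln N_j}$, and $8\sqrt2<12$. The summands with $N_j=1$ total at most one. Finally, $0\le f(x_t)-A_t(v)\le2^{-h}$, so Assumption 2.1 gives $\ell_t(A_t(v))\le\ell_t(f(x_t))+2^{-h}$. ∎

## Appendix C. Proof of the lower bound

Fix $\delta$ with $\mathrm{fat}_\delta(\mathcal F)\ge1$. Put $n:=\min\{\mathrm{fat}_\delta(\mathcal F),T\}$ and $m:=\lfloor T/n\rfloor\ge T/(2n)$. Take $\mathbf x_i$, $\mathbf s_i$, and $f_\sigma$ as in Section 2. We use $n$ blocks of $m$ rounds and set $b_t=0$ in any remaining rounds.

Within the blocks, the bids are independent and follow the equal-revenue distribution on $[1/2,1]$:
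$$
\Pr(b_t\ge a)=\frac1{2a},\qquad a\in[1/2,1].
$$
Block $i$ has the context $\mathbf x_i(\sigma_{<i})$, and we define the sign $\sigma_i$ after that block. The sequence does not depend on the learner, whose expected payoff is at most $nm/2$.

**Choice of signs.** Condition on everything before block $i$. Put $s^\pm:=\mathbf s_i(\sigma_{<i})\pm\delta/2$. Both numbers lie in $[1/2,1]$, since policies take values on both sides of them. Define the block revenue
$$
M(a):=\sum_{t\text{ in block }i}a\,\mathbb I\{a\le b_t\},
$$
and let $\mathcal H_a$ be generated by the variables $\min\{b_t,a\}$ of the block. For $1/2\le a\le a'\le1$, we have $\Pr(b_t\ge a'\mid b_t\ge a)=a/a'$. Hence $M$ is an $(\mathcal H_a)$-martingale on $[1/2,1]$ with mean $m/2$.

Let $W:=M(s^+)-M(s^-)$. Using fresh randomness, draw $W'$ from the conditional law of $W$ given $\mathcal H_{s^-}$. Set $\sigma_i:=\mathrm{sign}(W-W')$, breaking ties with a fair coin. By symmetry, $\sigma_i$ is uniform and independent of $\mathcal H_{s^-}$. Moreover,
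$$
\begin{aligned}
\mathbb E[W\,\mathbb I\{\sigma_i=1\}]&=\tfrac12\mathbb E[W\sigma_i]&&\because\mathbb EW=0\\
&=\tfrac14\mathbb E|W-W'|&&\because\text{exchangeability}\\
&\ge\tfrac14\mathbb E|W|&&\because\mathbb E[W'\mid\mathcal H_{s^-},W]=0.
\end{aligned}
$$

**Payoff of $f_\sigma$.** Each later sign is uniform given everything before its block. The later signs are therefore independent of block $i$ and $\sigma_i$, and we condition on them too. The price of $f_\sigma$ in block $i$ is then a fixed $a^-\le s^-$ if $\sigma_i=-1$, and a fixed $a^+\ge s^+$ if $\sigma_i=1$. We obtain
$$
\begin{aligned}
\mathbb E[M(a^-)\,\mathbb I\{\sigma_i=-1\}]&=m/4&&\because\sigma_i\text{ is independent of }\mathcal H_{s^-},\\
\mathbb E[M(a^+)\,\mathbb I\{\sigma_i=1\}]&=\mathbb E[M(s^+)\,\mathbb I\{\sigma_i=1\}]&&\because\text{martingale property}\\
&=m/4+\mathbb E[W\,\mathbb I\{\sigma_i=1\}].
\end{aligned}
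$$
Thus $f_\sigma$ earns at least $m/2+\mathbb E|W|/4$ in expectation in this block.

**Size of the fluctuation.** The variable $W$ is a sum of $m$ independent centered terms bounded by one in absolute value. Each has second moment at least
$$
(s^-)^2\Pr(s^-\le b_t<s^+)=\frac{\delta s^-}{2s^+}\ge\frac\delta4 .
$$
Hence $\nu:=\mathbb EW^2\ge\delta T/(8n)$ and $\mathbb EW^4\le3\nu^2+\nu$. Hölder's inequality gives
$$
\mathbb E|W|\ge\frac{\nu^{3/2}}{\sqrt{3\nu^2+\nu}}\ge\frac12\min\{\nu,\sqrt\nu\}.
$$
Summing over the blocks, the expected regret is at least
$$
\frac1{64}\min\{\delta T,\sqrt{\delta Tn}\}=\frac1{64}\min\Big\{\delta T,\sqrt{\delta T\,\mathrm{fat}_\delta(\mathcal F)}\Big\}.
$$
The equality also holds when $n=T$, because both minima then equal $\delta T$. The worst fixed sequence is at least as bad as this average. Taking the supremum over $\delta$ completes the proof. ∎

## Appendix D. Proof of the minimax regret of every policy class

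**Lower bound.** Put $p(a):=(1+a)/2$. The losses $1-p(a)\,\mathbb I\{p(a)\le b_t\}$ satisfy Assumption 2.1. The class $p\circ\mathcal F$ takes values in $[1/2,1]$ and satisfies $\mathrm{fat}_{\delta/2}(p\circ\mathcal F)=\mathrm{fat}_\delta(\mathcal F)$. Hence $\Phi_T(p\circ\mathcal F)\ge\Phi_T(\mathcal F)/2$, and Proposition 4.4 gives the first inequality. The second holds because full feedback contains one-sided feedback.

**Experts at one scale.** We use the construction of Rakhlin et al. (2015) and include its proof. Suppose that $1/\gamma$ is an integer and $n:=\mathrm{fat}_\gamma(\mathcal F)<\infty$. Give the empty class dimension $-1$. For a nonempty $\mathcal G\subseteq\mathcal F$ and a context $x$, define the bins
$$
\mathcal G_k:=\{f\in\mathcal G:k\gamma\le f(x)<(k+1)\gamma\},\qquad k=0,\dots,1/\gamma .
$$
Two bins $\mathcal G_k$ and $\mathcal G_{k'}$ with $k'\ge k+2$ cannot both have the same dimension as $\mathcal G$. Otherwise, joining their shattered trees below the context $x$ and the number $(k+3/2)\gamma$ would give a deeper shattered tree for $\mathcal G$.

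An *expert* is a list of at most $n$ pairs $(t,k)$ with distinct rounds $t$. It starts with $\mathcal G=\mathcal F$. In a listed round, it selects the listed $k$ and replaces $\mathcal G$ by $\mathcal G_k$. In any other round, it selects the first bin of largest dimension at $x_t$. It always outputs the interval $[(k-1)\gamma,(k+2)\gamma]$. The number of experts is at most $(1+T(1+1/\gamma))^n$.

Given $f$ and the contexts, list a round, together with the bin of $f$, exactly when the default index would differ from that bin by at least two. Each listed round lowers the dimension and keeps $f\in\mathcal G$, so there are at most $n$ of them. The outputs of this expert contain $f(x_t)$ in every round.

**Interval tree.** Call the left, central, and right subintervals of half the length the three *halves* of an interval $I$. Every subset of $I$ with diameter at most $|I|/4$ lies in one of them. Starting from $[0,1]$, the endpoints after $j$ halvings are multiples of $2^{-j-1}$.

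Put $\gamma_j:=2^{-j-3}$. A node of depth $j$ is a tuple $(e_1,\dots,e_j)$ of experts at the scales $\gamma_1,\dots,\gamma_j$. Intersect the output of $e_j$ with the parent's interval, and give the node the leftmost half that contains this intersection. Such a half exists because $3\gamma_j\le2^{-j-1}$. The experts that track $f$ form a leaf that tracks $f$. Hence Assumption 4.1 holds with
$$
\ln N_j\le\mathrm{fat}_{\gamma_j}(\mathcal F)\,\ln\big(1+T(1+1/\gamma_j)\big).
$$

**Choice of depth.** Write $\Phi:=\Phi_T(\mathcal F)$, and let $h$ be the largest integer with $2^{-h-3}T\ge1+\Phi$. Then $2^{-h}T<16(1+\Phi)$. If $h<1$, the trivial regret bound $T$ suffices.

Otherwise, $h\le\log_2T$, and every $j\le h$ has $\gamma_jT\ge1+\Phi$. The definition of $\Phi$ then forces $\gamma_jT\,\mathrm{fat}_{\gamma_j}(\mathcal F)\le\Phi^2$. In particular, these dimensions are finite. Since $1/\gamma_j\le T$, we obtain
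$$
T\,2^{-j}\ln N_j\le8\Phi^2\ln\big(1+T(1+T)\big)\le24\,\Phi^2\ln T .
$$
Proposition 4.3 now gives
$$
\mathrm{Reg}_T\le2+16(1+\Phi)+12h\Phi\sqrt{24\lambda\ln T}\le C(1+\Phi)\log^2T.\qquad∎
$$

## Appendix E. Proof of the minimax rate for Lipschitz policies

**Upper bound.** For $j=1,\dots,h$, take a net of radius $2^{-j-3}$ with $n_j\le C_{\mathcal X}2^{(j+3)d}$ points. Map each context to a nearest point of net $h$. For $j\ge2$, map each point of net $j$ to a nearest point of net $j-1$. Composing these maps gives nested partitions of $\mathcal X$, with the single cell $\mathcal X$ at depth zero. A cell of depth $j\ge1$ has diameter at most $2\sum_{i\ge j}2^{-i-3}=2^{-j-1}$.

We refine policies cell by cell, as in the dyadic constructions of Gaillard and Gerchinovitz (2015) and Cesa-Bianchi et al. (2017). A node of depth $j$ assigns to every cell of depth $j$ one of the three halves of the interval that the parent node assigns to the parent cell. The root assigns $[0,1]$ to $\mathcal X$. We let $I_t(v)$ be the interval of the cell containing $x_t$.

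A 1-Lipschitz policy varies by at most $2^{-j-1}$ on a cell of depth $j$, so some half contains all its values there. Assumption 4.1 therefore holds with $N_j=3^{n_j}$, and Proposition 4.3 gives
$$
\mathrm{Reg}_T\le2+2^{-h}T+O\Big(\sqrt{\lambda T}\sum_{j=1}^h2^{j(d-1)/2}\Big).
$$
Taking $h=\lceil\log_2(T/\lambda)/(d+1)\rceil$ proves both stated rates.

**Computation.** Every vector on which TWC evaluates $V$ is a sum, over the finest cells $c$, of a function $L_c$ of the action assigned to $c$. Put $Q_c(I):=L_c(\min I)$ at depth $h$. For a cell $c$ of depth $j-1$, put
$$
Q_c(I):=-\frac1{\eta_j}\sum_{c'\text{ child of }c}\ln\Big(\frac13\sum_{I'\text{ half of }I}e^{-\eta_jQ_{c'}(I')}\Big).
$$
The sum defining $V_v$ factors over cells. By induction, $V_v$ is the sum of $Q_c$ at the intervals assigned by $v$, so $V=Q_{\mathcal X}([0,1])$. A change in one finest cell alters one summand in the table of each ancestor. There are $O(2^j)$ intervals at depth $j$, so an update or an evaluation of $\Psi_t$ costs $O(K)$ operations.

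The function $\Psi_t(z,\cdot)$ is nondecreasing and concave, and it vanishes at zero. Hence $o\,\Psi_t(z,1/o)$ is nondecreasing in $o$, and both feasible sets in (4) are intervals starting at zero. We may therefore round $S_t(z)$ down to a multiple of $1/T$. This preserves feasibility and monotonicity, and it adds at most one to the regret bound.

A rounded value is found by binary search with $O(\log T)$ evaluations. A second binary search over $z$ samples $a_t$ by inversion, and the update needs $S_t$ only at $z_t$. The cost per round is $O(K\log^2T)$, where $K=O(T^{1/(d+1)})$.

**Lower bound.** Put $\delta:=T^{-1/(d+1)}/2$. The cube $[0,1]^d$ contains at least $\delta^{-d}$ points at pairwise distance at least $\delta$. Every assignment of the values $1/2$ and $1/2+\delta$ to these points extends to a 1-Lipschitz policy with values in $[1/2,1]$. The subclass of such policies therefore has $\mathrm{fat}_\delta\ge\delta^{-d}\ge\delta T$. Proposition 4.4 gives regret at least $\delta T/64=T^{d/(d+1)}/128$. ∎
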